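# Minimax analysis of jittering estimators with many discrete variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering estimators handle mixed data by adding noise to the discrete variables. With $q\ge1$ continuous variables and a fixed number $p$ of discrete ones, they estimate a $\beta$-Hölder density at a point with the optimal mean squared error $n^{-2\beta/(2\beta+q)}$. We determine how far this extends to growing $p$, for symmetric noise and the Hölder class of Nagler (2018b). If the noise supports of adjacent integers overlap, the best rate that any jittering estimator attains uniformly in $p$ is $n^{-2\beta/(2\beta+2q)}$. Adding noise to the discrete variables thus doubles the continuous dimension. For binary variables, we find the minimax exponent for every limit of $p/\ln n$. We also find the exact order of the cost of dummy coding. The loss in rate disappears if the supports do not overlap, or if the marginal density of the continuous variables is bounded uniformly in $p$.

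## 1 Introduction

Most nonparametric density estimators are built for continuous data, while applications often involve discrete variables as well. Their number can be large, since a single categorical variable may be expanded into hundreds of dummies. One can use kernels designed for such data (Li and Racine, 2003). Or one can add noise to the discrete variables and treat the result as continuous. A function of the noisy sample is called a *jittering estimator* (Nagler, 2018a).

Nagler (2018b) showed that the jittering kernel density estimator is minimax rate optimal. Its pointwise rate does not involve the number $p$ of discrete variables, and he concluded that categorical variables can be recoded into binary ones free of charge. Nagler (2018a, Section 4.2) lists the curse of dimensionality as an open issue and relates it to the choice of estimator. These analyses keep $p$ fixed.

This article shows that for growing $p$ there is an obstruction that no estimator can avoid. We work with pointwise squared error, $q\ge1$ continuous variables, the Hölder class of Nagler (2018b), and symmetric noise from his noise class. Let $a$ be the probability that a jittered 1 could also have come from a 0. We prove the following.

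1. The minimax risk of jittering estimators, maximized over $p$, is of order $n^{-2\beta/(2\beta+q)}+(a/n)^{\beta/(\beta+q)}$. An explicit estimator attains it (Theorem 1).
2. If $a>0$, coding one categorical variable by $k$ dummies divides the effective sample size at the reference category by $\min\{k,\sqrt n\}^{q/(\beta+q)}$ (Theorem 2).
3. If $a>0$ and there are $p\le\log_4n$ binary variables, each of them divides the effective sample size by an explicit constant $V>1$ (Theorem 3).
4. If $a>0$ and the variables are binary, the effective continuous dimension is $q$ when $p/\ln n\to0$ and $2q$ when $p/\ln n\to\infty$. For all other limits it lies strictly in between, and a polynomially convex hull in $\mathbb C^2$ determines its value (Theorems 4 and 5, Corollary 1).

The closest work outside the jittering literature concerns *population recovery*, where the probability of a binary string is estimated from corrupted samples (Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). If bits are erased with probability at most $1/2$, the parametric rate holds there in every dimension. Symmetric jittering always falls into the corresponding benign regime, so the loss found here needs both kinds of variables. The exponent $2\beta/(2\beta+2)$ also arises for univariate densities under local privacy (Duchi et al., 2018). There the continuous variable is randomized, whereas here it is observed exactly.

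Section 2 describes the model and an estimator. Section 3 treats general integer variables, Section 4 treats binary ones, and Section 5 concludes. All proofs are in Appendix A.

## 2 The model and an estimator

Let $(Z_i,X_i)\in\mathbb Z^p\times\mathbb R^q$, $i=1,\dots,n$, be *iid* with density $f$. The jittered sample is $(Y_i,X_i)$ with $Y_i=Z_i+E_i$. All components of the $E_i$ are *iid* with density $\eta$ and independent of the data. The following conditions hold throughout.

**Assumptions.**

- *A1:* $q\ge1$.
- *A2:* For some $0<\gamma_1\le1/2\le\gamma_2<1$, the density $\eta$ equals one on $[-\gamma_1,\gamma_1]$ and zero outside $(-\gamma_2,\gamma_2)$.
- *A3:* $\eta(y)=\eta(-y)$ for all $y$.

A2 describes the noise class $\mathcal E_{\gamma_1,\gamma_2}$ of Nagler (2018a,b). Write $\eta_k=\eta(\cdot-k)$ and $A=\{\eta>0\}$.

**Definition 1.** *The overlap of $\eta$ is $a=\int_A\eta_1$. We set $\sigma=a/(1-a)$.*

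With $\gamma=\min\{\gamma_1,1-\gamma_2\}$, we have $a\le\Pr(E<-\gamma)=1/2-\gamma$. Hence $\sigma<1$.

**Remark 1.** Uniform noise on $(-1/2,1/2)$ has $a=0$. Every continuous $\eta\le1$ has $a>0$, because then $A\subset(-1,1)$ has measure greater than one. The smooth noise $U_{\theta,\nu}$ proposed by Nagler (2018a) has $a=\theta/2$. The simulations of Nagler (2018b) use it with $a=1/8$. ∎

Write $\beta=\ell+\alpha$ with $\ell\in\mathbb N_0$ and $0<\alpha\le1$. For a function $\phi$ on $\mathbb R^q$, let $\|\phi\|_\beta$ be $\sup|\phi|$ plus the largest $\alpha$-Hölder constant among its partial derivatives of order at most $\ell$.

**Definition 2.** *For $0\in\mathcal Z\subseteq\mathbb Z^p$ and $\lambda>0$, the class $\mathcal H_{\mathcal Z}(\beta,\lambda)$ consists of all densities on $\mathcal Z\times\mathbb R^q$ with $\|f(z,\cdot)\|_\beta\le\lambda$ for every $z$. The minimax risk of jittering is*
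$$
\mathcal R_n(\mathcal Z)=\inf_T\sup_{f\in\mathcal H_{\mathcal Z}(\beta,\lambda)}\mathrm E_f\{T-f(0,0)\}^2,
$$
*where $T$ ranges over all measurable functions of the jittered sample. We abbreviate $\mathcal R_{n,p}=\mathcal R_n(\{0,1\}^p)$.*

For $\mathcal Z=\mathbb Z^p$, this is the class of Nagler (2018b), up to a factor two in $\lambda$. The estimator may depend on $\eta$, $\beta$ and $\lambda$. On $\mathbb Z^p$ and $\{0,1\}^p$, translations and reflections show that all target points are equivalent.

The risk increases with $\mathcal Z$. Also $\mathcal R_n(\mathcal Z\times\{0\})=\mathcal R_n(\mathcal Z)$, because a coordinate of pure noise can be averaged out by Jensen's inequality. So $\mathcal R_{n,p}$ is nondecreasing in $p$. We write $\asymp$ for equality up to positive factors depending only on $\beta,\lambda,q,\eta$. We put
$$
r=1+q/\beta,
$$
and $s'=s/(s-1)$ denotes the conjugate of an exponent $s\ge1$.

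The usual jittering kernel estimator is unsuitable for large $p$. Its theory requires a discrete bandwidth of at most $\gamma$, and it then vanishes at the target with probability at least $1-n(1-2a)^p$. We use a signed kernel instead. For $y\in\mathbb Z+A$, define
$$
N(y)=\min\{|k|:k\in\mathbb Z,\ y-k\in A\},\qquad g_*(y)=(-\sigma)^{N(y)},
$$
with $0^0=1$. Let $K$ be a bounded, possibly signed kernel on $[-1,1]^q$ with integral one and vanishing moments of orders $1,\dots,\ell$. The *alternating kernel estimator* is
$$
\check f(z,x)=\frac1{nb^q}\sum_{i=1}^nK\Bigl(\frac{X_i-x}b\Bigr)\prod_{j=1}^pg_*(Y_{ij}-z_j).\tag{1}
$$

**Lemma 1.** *We have $g_*(E)=1$ almost surely. For integers $k\ne0$,*
$$
\mathrm E\,g_*(k+E)=0,\qquad \mathrm E\,g_*^2(k+E)=\sigma^{2|k|-1}.
$$

Thus the discrete variables cause no bias. For binary data, the alternating weights are those of the unbiased estimator in population recovery (Dvir et al., 2012; Polyanskiy et al., 2017; Flammia and O'Donnell, 2021).

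## 3 Minimax rates in the general setting

To motivate the main result, consider a bump of width $b$ and height $b^\beta$. Its mass is about $b^{\beta+q}$, so roughly $b^{-(\beta+q)}$ cells $z$ can each carry such a bump at the same $x$. For large $p$, all these cells can be neighbors of the target cell. A constant fraction of the sample then lies in one window of width $b$, and each such observation is compatible with the target with probability $a$. This suggests a variance of order $a/(nb^{2q})$ in addition to the usual $1/(nb^q)$. No estimator escapes this term.

**Theorem 1.** *Under A1–A3, there are $c,C>0$ depending only on $\beta,\lambda,q$ such that for all $n\ge1$,*
$$
c\rho_n\le\sup_p\mathcal R_{n,p}\le\sup_p\mathcal R_n(\mathbb Z^p)\le C\rho_n,
\qquad
\rho_n=n^{-\frac{2\beta}{2\beta+q}}+\Bigl(\frac an\Bigr)^{\frac{2\beta}{2\beta+2q}}.
$$
*The estimator (1) with $b=\max\{n^{-1/(2\beta+q)},(a/n)^{1/(2\beta+2q)}\}$ attains the upper bound.*

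**Remark 2.** The case $a=0$ shows that the original data allow the rate $n^{-2\beta/(2\beta+q)}$ uniformly in $p$. The second term is therefore caused by jittering alone. Since $c$ and $C$ do not depend on $\eta$, the noise may vary with $n$. The classical rate then survives uniformly in $p$ if and only if $a=O(n^{-q/(2\beta+q)})$. ∎

**Remark 3.** Suppose the estimator receives $J$ independent jitters of each observation. Then Theorem 1 holds with $a^J$ in place of $a$ (Appendix A.3). For fixed $a>0$, the classical rate is restored uniformly in $p$ if and only if
$$
J\ge\frac{q\ln n}{(2\beta+q)\ln(1/a)}-O(1).
$$
For fixed $p$, one jitter is enough. ∎

**Remark 4.** The Hölder class bounds each $f(z,\cdot)$, but not the marginal density $f_X=\sum_zf(z,\cdot)$. This is essential. Since $|g_*|\le1$, the variance of (1) is at most $\sup f_X\int K^2/(nb^q)$. If $f_X$ is bounded uniformly in $p$, then (1) with $b=n^{-1/(2\beta+q)}$ attains the classical rate uniformly in $p$, for every noise satisfying A2–A3. ∎

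## 4 A closer look at binary variables

We now fix a noise density with $a>0$ and ask how many variables it takes for the loss to appear.

### 4.1 Dummy coding

A categorical variable with $k+1$ levels is commonly coded by $\mathcal D_k=\{0,e_1,\dots,e_k\}\subset\{0,1\}^k$. Here the $e_j$ are the unit vectors and $0$ is the reference category.

**Theorem 2.** *Suppose A1–A3 hold and $a>0$. Uniformly in $n,k\ge1$, the minimax risk at the reference category satisfies*
$$
\mathcal R_n(\mathcal D_k)\asymp\Bigl(\frac{\min\{k,\sqrt n\}^{q/(\beta+q)}}{n}\Bigr)^{\frac{2\beta}{2\beta+q}}.
$$

If the same variable is coded as one integer and then jittered, the risk is $O(n^{-2\beta/(2\beta+q)})$ for all $k$ (Nagler, 2018b, Theorem 3 with $p=1$). For $\beta=q=2$ and $k\ge\sqrt n$, recoding changes the rate from $n^{-2/3}$ to $n^{-1/2}$.

### 4.2 Few variables

For $w=(w_0,w_1)\in(0,\infty)^2$, put
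$$
u(w)=\int\frac{\eta_0\eta_1}{w_0\eta_0+w_1\eta_1},\qquad
W(w)=w_0+\frac{w_0w_1u(w)}{1-(w_0+w_1)u(w)},
$$
where $0/0=0$. Let $V=\sup\{W(w):w_0^r+w_1^r=1\}$.

**Theorem 3.** *Suppose A1–A3 hold and $a>0$. Then $1<V\le(1+\sigma^{r'})^{1/r'}$ and, uniformly in $p\ge1$ and $n\ge4^p$,*
$$
\mathcal R_{n,p}\asymp\Bigl(\frac{V^p}n\Bigr)^{\frac{2\beta}{2\beta+q}}.
$$

**Remark 5.** By monotonicity in $p$, the classical rate holds along a sequence $p=p_n$ if and only if the sequence is bounded. For mild overlap, however, $V$ is close to one and the deterioration is slow. ∎

### 4.3 Many variables

**Theorem 4.** *Suppose A1–A3 hold, $a>0$, $n\to\infty$ and $p/\ln n\to\infty$. With $L=\ln n/\{2\ln(p/\ln n)\}$,*
$$
\ln\mathcal R_{n,p}=-\frac\beta{\beta+q}\Bigl[\ln n+\{1+o(1)\}L\ln\frac1\sigma\Bigr]+O(1).
$$

Since $L=o(\ln n)$, the exponent of Theorem 1 is reached as soon as $p$ outgrows $\ln n$. If $p\ge n^\epsilon$ for some $\epsilon>0$, then $L$ is bounded and the risk has exact order $n^{-\beta/(\beta+q)}$.

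### 4.4 The transition

It remains to treat $p$ proportional to $\ln n$. For $g:\mathbb R\to\mathbb C$ with finite second moments under $\eta_0$ and $\eta_1$, let
$$
m_g=\Bigl(\int g\eta_0,\int g\eta_1\Bigr),\qquad v_g=\Bigl(\int|g|^2\eta_0,\int|g|^2\eta_1\Bigr).
$$
For $\mu\ge0$ and $\nu>0$, define $\psi_\mu(v)=\min_{1\le s\le r}e^{\mu/s}\|v\|_{s'}$ and
$$
\mathcal K(\mu,\nu)=\{\zeta\in\mathbb C^2:\|\zeta\|_\infty\le e^{-\mu}\}\ \cup\ \{m_g:\psi_\mu(v_g)\le e^{\nu-\mu}\}.
$$
The first part represents tolerable bias, and the second represents kernels with tolerable variance.

The *hull* $\widehat{\mathcal K}$ of this set consists of all $\zeta$ with $|F(\zeta)|\le\sup_{\mathcal K}|F|$ for every homogeneous polynomial $F$. As $\mathcal K$ is bounded and balanced, this is the polynomially convex hull of its closure. Set
$$
\mu^*(\nu)=\sup\{\mu\ge0:(1,0)\in\widehat{\mathcal K}(\mu,\nu)\}.
$$
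The value $\mu=0$ is admissible, and $F(\zeta_0,\zeta_1)=\zeta_0$ shows that $\mu^*(\nu)\le\nu$.

**Theorem 5.** *Suppose A1–A3 hold, $a>0$, $n\to\infty$ and $(\ln n)/p\to\nu\in(0,\infty)$. Then*
$$
\frac{\ln\mathcal R_{n,p}}{\ln n}\to-\frac{2\beta}{\beta+q}\,\frac{\mu^*(\nu)}\nu.
$$

**Remark 6.** Theorem 3 gives $\mu^*(\nu)=(\nu-\ln V)r/(r+1)$ for $\nu\ge\ln4$. We have no closed form valid for all $\nu$. The proof of Theorem 5 uses that a submultiplicative norm on polynomials behaves like a supremum norm. Finski (2022) develops this principle in general. Here Gelfand's spectral radius formula suffices. ∎

**Corollary 1.** *Suppose A1–A3 hold, $a>0$, $n\to\infty$ and $p/\ln n\to\kappa\in[0,\infty]$. Then*
$$
\mathcal R_{n,p}=n^{-2\beta/(2\beta+q_\kappa)+o(1)},
$$
*where $q_0=q$, $q_\infty=2q$, and $q<q_\kappa<2q$ for $0<\kappa<\infty$.*

## 5 Conclusion

For symmetric overlapping noise, the pointwise rate optimality of jittering over the Hölder class ends as soon as the number of discrete variables is unbounded. The exponent starts to deteriorate when that number is logarithmic in the sample size. In the worst case, the continuous dimension is doubled.

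The information is lost when the noise is added, so a better estimator cannot recover it. The loss in rate can be prevented by using non-overlapping noise, by shrinking the overlap polynomially in $n$, or by keeping logarithmically many jitters.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The first claim holds because $N=0$ on $A$. By symmetry, let $k\ge1$. The integers compatible with $k+E$ include $k$ and lie in $\{k-1,k,k+1\}$. So $N(k+E)=k-1$ if $1+E\in A$, which has probability $a$, and $N(k+E)=k$ otherwise. The two moments are
$$
(-\sigma)^{k-1}\{a-(1-a)\sigma\}=0,\qquad \sigma^{2k-2}\{a+(1-a)\sigma^2\}=\sigma^{2k-1}.\qquad∎
$$

### A.2 Auxiliary results

We pair linear estimators with two-point lower bounds, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019). In this subsection, $c$ and $C$ depend only on $\beta,\lambda,q$ and the fixed kernel $K$.

Functions on $\mathcal Z$ are treated as vectors, and $1_0$ is the indicator of the origin. For $M\ge1$, define
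$$
B(M)=\Bigl\{w\ge0:\sum_zw(z)\le M,\ \sum_zw(z)^r\le M\Bigr\},\qquad [v]_M=\sup_{w\in B(M)}\langle w,v\rangle.
$$
Hölder's inequality gives $\sum w^s\le M$ for $w\in B(M)$ and $1\le s\le r$. Hence product vectors satisfy
$$
[v^{\otimes p}]_M\le M^{1/s}\|v\|_{s'}^p,\qquad1\le s\le r.\tag{2}
$$
Given $M$, we always set $b=M^{-1/(\beta+q)}$ and $\delta=b^\beta=M^{-1/r}$, so that $\delta b^q=1/M$. For a function $g$ on $\mathbb R^p$, write $m_g(z)=\mathrm Eg(z+E)$ and $v_g(z)=\mathrm E|g(z+E)|^2$.

**Lemma 2.** *For real $g$, the estimator $T=(nb^q)^{-1}\sum_ig(Y_i)K(X_i/b)$ satisfies, for all $f\in\mathcal H_{\mathcal Z}(\beta,\lambda)$,*
$$
\mathrm E_f\{T-f(0,0)\}^2\le CM^{-2/r}\Bigl\{1+M^2\|m_g-1_0\|_\infty^2+\frac Mn[v_g]_M\Bigr\}.
$$

*Proof.* Taylor's theorem gives, for every $h>0$,
$$
\Bigl|\int K(t)f(z,x+ht)\,dt-f(z,x)\Bigr|\le Ch^\beta.\tag{3}
$$
Let $\pi_z=\int f(z,x)\,dx$. By (3), $f(z,x)\le C(h^\beta+h^{-q}\pi_z)$. Optimizing $h$ gives $\sup_xf(z,x)\le C\pi_z^{1/r}$.

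Put $w(z)=M\int_{[-b,b]^q}f(z,x)\,dx$. Then $\sum w\le M$. Also $w(z)\le C\delta^{-1}\pi_z^{1/r}$, so $\sum w^r\le CM$. Thus $w/C\in B(M)$ for a suitable $C$.

The numbers $\bar f(z)=b^{-q}\int K(x/b)f(z,x)\,dx$ satisfy $|\bar f(z)|\le C\delta w(z)$, and $\mathrm ET=\sum_zm_g(z)\bar f(z)$. By (3), the absolute bias is at most $C\delta(1+M\|m_g-1_0\|_\infty)$. The variance is at most
$$
\frac{C}{nb^{2q}}\frac{\langle w,v_g\rangle}M\le C\delta^2\frac Mn[v_g]_M.\qquad∎
$$

For finitely supported $\Delta$ and $w\ge0$, define
$$
P\Delta(y)=\sum_z\Delta(z)\prod_j\eta_{z_j}(y_j),\qquad I(\Delta,w)=\int\frac{|P\Delta|^2}{Pw},
$$
where $0/0=0$ and a positive number divided by zero is infinite. Note that $I(\Delta,tw)=I(\Delta,w)/t$, and that $I$ is multiplicative under tensor products.

**Lemma 3.** *Let $\Delta$ and $w$ be real and finitely supported in $\mathcal Z$. Suppose that*
$$
\Delta(0)=\|\Delta\|_\infty=1,\qquad\|\Delta\|_1\le M,\qquad w\in B(M),\qquad I(\Delta,w)\le M/n.
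$$
*Then $\mathcal R_n(\mathcal Z)\ge cM^{-2/r}$.*

*Proof.* Let $\phi\ge0$ be smooth, radially nonincreasing and supported in the unit ball, with $\phi(0)=1$. Put $c_\phi=\int\phi$. By dilating and translating $\phi$, choose a probability density $\phi_0$ supported outside the unit ball with $\|\phi_0\|_\beta\le\lambda/2$. Fix $\epsilon>0$ with $3\epsilon\|\phi\|_\beta\le\lambda/2$ and $\epsilon c_\phi\le1/8$.

Let $b_z=b\max\{1,w(z)\}^{1/\beta}$. Since $w(z)\le M^{1/r}$, we have $b\le b_z\le1$. Define
$$
f_\pm(z,x)=\epsilon\delta\bigl[w(z)\phi(x/b_z)+\{|\Delta(z)|\pm\Delta(z)\}\phi(x/b)\bigr]+\pi_\pm1_0(z)\phi_0(x),
$$
where $\pi_\pm$ make the total mass one. The first term is nonnegative and has mass at most
$$
\frac{\epsilon c_\phi}M\Bigl(\sum_z\max\{w(z),w(z)^r\}+2\|\Delta\|_1\Bigr)\le\frac12,
$$
so $\pi_\pm\in[1/2,1]$. For $h\le1$, $\|\phi(\cdot/h)\|_\beta\le h^{-\beta}\|\phi\|_\beta$. Since $\delta w(z)\le b_z^\beta$ and $|\Delta|\le1$, it follows that $f_\pm\in\mathcal H_{\mathcal Z}(\beta,\lambda)$. Moreover, $f_+(0,0)-f_-(0,0)=2\epsilon\delta$.

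Let $\tilde f_\pm$ be the corresponding densities of $(Y,X)$. For $x$ in the unit ball,
$$
\tilde f_+-\tilde f_-=2\epsilon\delta\phi(x/b)P\Delta(y),\qquad
\tilde f_++\tilde f_-\ge2\epsilon\delta\phi(x/b)Pw(y).
$$
Outside it, $\tilde f_\pm=\pi_\pm\phi_0(x)P1_0(y)$, with $|\pi_+-\pi_-|=2\epsilon c_\phi|\sum\Delta|/M$. By the Cauchy–Schwarz inequality,
$$
\Bigl(\sum\Delta\Bigr)^2=\Bigl(\int P\Delta\Bigr)^2\le I(\Delta,w)\|w\|_1\le M^2/n.
$$
Therefore
$$
\int\bigl(\tilde f_+^{1/2}-\tilde f_-^{1/2}\bigr)^2\le\int\frac{(\tilde f_+-\tilde f_-)^2}{\tilde f_++\tilde f_-}\le\frac{2\epsilon c_\phi}n+\frac{4\epsilon^2c_\phi^2}n\le\frac5{16n}.
$$
The two laws of the sample thus have total variation distance at most $(5/16)^{1/2}<3/4$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives a maximum risk of at least $(\epsilon\delta)^2(1-3/4)/2$. ∎

On $\mathcal D_k$, define $\Delta_k(0)=1$ and $\Delta_k(e_j)=-1/k$, so that $\|\Delta_k\|_1=2$. Let $\mathbf 1$ be the constant one on $\mathcal D_k$, and put $I_k=I(\Delta_k,\mathbf 1)$.

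**Lemma 4.** *If $a>0$, then every $I_k$ is finite and $\limsup_{k\to\infty}(k+1)I_k\le1/\sigma$.*

*Proof.* We have $kP\Delta_k=(k+1)\eta_0^{\otimes k}-P\mathbf 1$ and $\int P\mathbf 1=k+1$. Expanding the square gives
$$
k^2I_k=(k+1)^2\,\mathrm E\frac1{1+S_k}-(k+1),\qquad S_k=\sum_{j=1}^k\frac{\eta_1(E_j)}{\eta_0(E_j)},
$$
where the $E_j$ are *iid* with density $\eta$. The summands are nonnegative with mean $a$.

For $0<\tilde a<a$, truncate the summands at a level at which their mean still exceeds $\tilde a$. By Hoeffding's inequality, $\Pr(S_k\le\tilde ak)$ is exponentially small in $k$. Letting $\tilde a\uparrow a$ gives $\limsup k\,\mathrm E(1+S_k)^{-1}\le1/a$. Finally, $1/a-1=1/\sigma$. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Take $g=g_*^{\otimes p}$. By Lemma 1, $m_g=1_0$, $v_g(0)=1$, and $v_g(z)\le\sigma\le2a$ for $z\ne0$. So $[v_g]_M\le M^{1/r}+2aM$. Apply Lemma 2 with $M=\min\{n^{r/(r+1)},(n/a)^{1/2}\}$, which corresponds to the stated bandwidth. The expression in braces is at most 4, and
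$$
M^{-2/r}=\max\{n^{-2/(r+1)},(a/n)^{1/r}\}\le\rho_n.
$$

*Lower bound.* Lemma 3 with $M=n^{r/(r+1)}$, $\Delta=1_0$ and $w=M^{1/r}1_0$ gives the first term of $\rho_n$.

If $a>0$, let $M=2(n/\sigma)^{1/2}\ge2$. By Lemma 4, there is $k$ with $k+1\ge M$ and $(k+1)I_k\le4/\sigma$. The vector $w=M(k+1)^{-1}\mathbf 1$ belongs to $B(M)$, and
$$
I(\Delta_k,w)\le\frac4{\sigma M}=\frac Mn.
$$
Lemma 3 gives $\mathcal R_{n,k}\ge c(a/n)^{1/r}$, which is the second term. ∎

For Remark 3, replace $\eta_k$ by the density $\eta_k^{\otimes J}$ on $\mathbb R^J$. Replace $N$ by its maximum over the $J$ copies, and $a$ by $\int_{A^J}\eta_1^{\otimes J}=a^J$. Under input $k\ne0$, this maximum equals $|k|-1$ with probability $a^J$ and $|k|$ otherwise. Lemmas 1–4 and the argument above then apply unchanged.

### A.4 Proof of Theorem 2

Note that $1/r'=q/(\beta+q)$. First let $k\le\sqrt n$. On $\mathcal D_k$, the kernel $g=g_*^{\otimes k}$ has $v_g\le1$, so $[v_g]_M\le M^{1/r}(k+1)^{1/r'}$. Lemma 2 with $M=(nk^{-1/r'})^{r/(r+1)}$ gives the upper bound.

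For the lower bound, let $C_\eta=\max\{4,\sup_k(k+1)I_k\}$, which is finite by Lemma 4. Define $M$ by
$$
M^{1+1/r}=C_\eta n(k+1)^{-1/r'}.
$$
Since $(k+1)^2\le4n$, we have $M\ge k+1\ge2$. Thus $w=\{M/(k+1)\}^{1/r}\mathbf 1$ belongs to $B(M)$, and
$$
I(\Delta_k,w)\le C_\eta M^{-1/r}(k+1)^{-1/r'}=M/n.
$$
Lemma 3 gives the claim.

For $k>\sqrt n$, the asserted order is $n^{-1/r}$. The upper bound follows from Theorem 1. The lower bound follows by keeping only $\lfloor\sqrt n\rfloor$ dummies. ∎

### A.5 Proof of Theorem 3

*The constant $V$.* Both $\eta_0$ and $\eta_1$ give mass $a$ to $\{\eta_0\eta_1>0\}$. The inequality between weighted harmonic and arithmetic means yields $(w_0+w_1)u(w)\le a$. Consequently,
$$
w_0\le W(w)\le w_0+\sigma\frac{w_0w_1}{w_0+w_1}\le w_0+\sigma w_1.
$$
Hölder's inequality gives $V\le(1+\sigma^{r'})^{1/r'}$.

Along the arc $w_0^r+w_1^r=1$, the function $W$ tends to 0 at $(0,1)$ and to 1 at $(1,0)$. As $w_1\to0$, dominated convergence gives $u(w)\to a$. Since $r>1$, we obtain $W(w)=1+\sigma w_1+o(w_1)$. Hence $V>1$, and it is attained at an interior point $w_*$.

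*One coordinate.* Fix $w\in(0,\infty)^2$, and let $G_{jk}=\int\eta_j\eta_k/Pw$. From $w_0G_{j0}+w_1G_{j1}=1$, we get
$$
G_{01}=u,\qquad G_{00}=\frac{1-w_1u}{w_0},\qquad G_{11}=\frac{1-w_0u}{w_1}.
$$
Put $t=u/G_{11}\in[0,1]$ and $\Delta_w=(1,-t)$. Then
$$
I(\Delta_w,w)=G_{00}-u^2/G_{11}=1/W(w).
$$
The function $g=W(w)P\Delta_w/Pw$ has $m_g=(1,0)$ and $\langle w,v_g\rangle=W(w)$. For any other $\tilde w$, the Cauchy–Schwarz inequality gives
$$
1=\Bigl(\int g\,P\Delta_{\tilde w}\Bigr)^2\le\frac{\langle\tilde w,v_g\rangle}{W(\tilde w)}.
$$
So the linear function $\langle\cdot,v_g\rangle$ lies above $W$ and touches it at $w$. Since $W$ is differentiable on $(0,\infty)^2$, this implies $\nabla W(w)=v_g$. At $w=w_*$, the Lagrange condition reads $v_g=Vw_*^{r-1}$ componentwise. Hence $\|v_g\|_{r'}=V$.

*Tensor products.* Let $M=(n/V^p)^{r/(r+1)}$. From $n\ge4^p$ and $V\le2^{1/r'}$, we get $M\ge2^p$. The upper bound follows from Lemma 2 with $g^{\otimes p}$ and from (2) with $s=r$.

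For the lower bound, take $\Delta=\Delta_{w_*}^{\otimes p}$ and $w=M^{1/r}w_*^{\otimes p}$. Then $\Delta(0)=\|\Delta\|_\infty=1$ and $\|\Delta\|_1\le2^p\le M$. Further,
$$
\sum w^r=M,\qquad\sum w\le M^{1/r}2^{p/r'}\le M,\qquad I(\Delta,w)=M^{-1/r}V^{-p}=M/n.
$$
So Lemma 3 applies. ∎

### A.6 Proof of Theorem 4

*Upper bound.* Let $r'\le s'<\infty$ satisfy $2p\sigma^{s'}\le\ln n$. For $g=g_*^{\otimes p}$, inequality (2) gives $[v_g]_M\le M^{1-1/s'}\exp(p\sigma^{s'}/s')$. Choose
$$
\ln M=\frac{\ln n-p\sigma^{s'}/s'}{2-1/s'}=\frac12\Bigl(\ln n+\frac{\ln n-2p\sigma^{s'}}{2s'-1}\Bigr).
$$
Then $M[v_g]_M\le n$, and Lemma 2 yields
$$
\ln\mathcal R_{n,p}\le-\frac1r\Bigl(\ln n+\frac{\ln n-2p\sigma^{s'}}{2s'-1}\Bigr)+O(1).\tag{4}
$$
With $D=p/\ln n$, take $s'=\ln(D\ln D)/\ln(1/\sigma)$. Then $s'\to\infty$ and $p\sigma^{s'}=\ln n/\ln D$. The second term in parentheses in (4) equals $\{1+o(1)\}L\ln(1/\sigma)$.

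*Lower bound.* We use $j=\lceil L\rceil$ categorical variables, each coded by $k=\lceil(n^{1/j}/\sigma)^{1/2}\rceil$ dummies. Since $j=o(\ln n)$, we have $k\to\infty$. Also $k\le D\sigma^{-1/2}+1$, so $jk=o(p)$. Thus $\mathcal D_k^j$ embeds in $\{0,1\}^p$ for large $n$.

Take $\Delta=\Delta_k^{\otimes j}$, $w=\mathbf 1^{\otimes j}$ and $M=\max\{(k+1)^j,nI_k^j\}$. Then $\|\Delta\|_1=2^j\le M$, $w\in B(M)$ and $I(\Delta,w)\le M/n$. By Lemma 4 and the choice of $k$,
$$
M\le e^{o(j)}\max\{k^j,n(\sigma k)^{-j}\}=e^{o(j)}\sqrt n\,\sigma^{-j/2}.
$$
Lemma 3 and $j=L+O(1)$ complete the proof. ∎

### A.7 Proof of Theorem 5

*Upper bound.* Suppose that $(1,0)\in\widehat{\mathcal K}(\mu,\nu)$, and put $M=e^{\mu p}$. A linear functional on $(\mathbb C^2)^{\otimes p}$, evaluated at $\zeta^{\otimes p}$, is a homogeneous polynomial in $\zeta$. By the separation theorem, $1_0=(1,0)^{\otimes p}$ therefore lies in the closed absolutely convex hull of $\{\zeta^{\otimes p}:\zeta\in\mathcal K\}$. So there is a finite sum with $\zeta_i\in\mathcal K$ and
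$$
\Bigl\|1_0-\sum_ic_i\zeta_i^{\otimes p}\Bigr\|_\infty\le\frac1M,\qquad\sum_i|c_i|\le1.
$$
Discard the terms with $\|\zeta_i\|_\infty\le e^{-\mu}$. This changes the sum by at most $1/M$ in each entry. The remaining terms have $\zeta_i=m_{g_i}$ with $\psi_\mu(v_{g_i})\le e^{\nu-\mu}$.

Let $g=\operatorname{Re}\sum c_ig_i^{\otimes p}$, summed over the remaining terms. Then $\|m_g-1_0\|_\infty\le2/M$ and $g^2\le\sum|c_i||g_i^{\otimes p}|^2$. By (2), $[v_g]_M\le e^{(\nu-\mu)p}$. Lemma 2 gives
$$
\mathcal R_{n,p}\le Ce^{-2\mu p/r}(5+e^{\nu p}/n)=e^{-2\mu p/r+o(p)}.
$$
Now take the supremum over admissible $\mu$.

*Lower bound.* Fix $\mu>\mu^*(\nu)$. There is a homogeneous polynomial $F$ of degree $d\ge1$ with
$$
F(1,0)=1,\qquad\vartheta:=\sup_{\mathcal K(\mu,\nu)}|F|<1.
$$
We show that a high power of $F$ yields a pair $(\Delta,w)$ for Lemma 3.

*Step 1: a Banach algebra.* Let $\tau=(\eta_0+\eta_1)/2$. Let $\mathcal X_p$ be the Hilbert space of complex functions $\xi$ on $\mathbb R^p$ with $\int|\xi|^2/\tau^{\otimes p}<\infty$, and let $\mathcal X_0=\mathbb C$. Define
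$$
\|\xi\|_{(p)}^2=e^{(\nu-\mu)p}\inf_{w\in B(e^{\mu p})}\int\frac{|\xi|^2}{Pw},
$$
with $w$ indexed by $\{0,1\}^p$. The integral is jointly convex in $(\xi,w)$ and $B(e^{\mu p})$ is convex, so $\|\cdot\|_{(p)}$ is a seminorm. The constant vector $2^{-p}$ is admissible, and every admissible $w$ has $Pw\le(2e^\mu)^p\tau^{\otimes p}$. Hence $\|\cdot\|_{(p)}$ is equivalent to the Hilbert norm.

Tensor products of admissible weights are admissible. Thus
$$
\|\xi\otimes\tilde\xi\|_{(p+\tilde p)}\le\|\xi\|_{(p)}\|\tilde\xi\|_{(\tilde p)}.
$$
The norm is invariant under permutations of coordinates, so the symmetrization operator $S$ is a contraction. The $\ell^1$-direct sum of the spaces $S\mathcal X_p$, with product $\xi\cdot\tilde\xi=S(\xi\otimes\tilde\xi)$, is therefore a commutative unital Banach algebra.

In such an algebra every character $\chi$ has norm one, and
$$
\lim_{j\to\infty}\|\xi^j\|^{1/j}=\sup_\chi|\chi(\xi)|\tag{5}
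$$
(Rudin, 1991, Theorems 10.7, 10.13 and 11.9).

*Step 2: every character satisfies $(\chi(\eta_0),\chi(\eta_1))\in\mathcal K(\mu,\nu)$.* On $\mathcal X_1$, the Riesz theorem gives $\chi(\xi)=\int g\xi$ for some $g$ with $\int|g|^2\tau<\infty$. So $(\chi(\eta_0),\chi(\eta_1))=m_g$. It suffices to prove $\psi_\mu(v)\le e^{\nu-\mu}$ for $v=v_g$.

By multiplicativity, $\chi(S\xi)=\int g^{\otimes p}\xi$ for product functions $\xi$. By linearity and density, this holds on all of $\mathcal X_p$. Hence $|\int g^{\otimes p}\xi|\le\|\xi\|_{(p)}$. Taking $\xi=\bar g^{\otimes p}Pw$ gives
$$
\langle w,v^{\otimes p}\rangle\le e^{(\nu-\mu)p}\qquad\text{for all }p\ge1\text{ and }w\in B(e^{\mu p}).\tag{6}
$$
If a component of $v=(v_0,v_1)$ is zero, then $\psi_\mu(v)=e^{\mu/r}\|v\|_\infty$. The claim follows from (6) with $p=1$ and a point mass of size $e^{\mu/r}$.

Otherwise, fix $\rho\in[0,1]$ and let $H$ be the binary entropy in nats. There are $Q=e^{pH(\rho)+o(p)}$ strings with $\lfloor\rho p\rfloor$ ones. Give each of them the weight $\min_{1/r\le t\le1}(e^{\mu p}/Q)^t$, and give all other strings weight zero. This vector is admissible. Letting $p\to\infty$ in (6) gives $\min_t\Phi(\rho,t)\le\nu-\mu$, where
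$$
\Phi(\rho,t)=t\mu+(1-t)H(\rho)+(1-\rho)\ln v_0+\rho\ln v_1.
$$
On $[0,1]\times[1/r,1]$, the function $\Phi$ is continuous, concave in $\rho$ and affine in $t$. By the minimax theorem,
$$
\nu-\mu\ge\min_t\max_\rho\Phi(\rho,t)=\min_t\{t\mu+\ln\|v\|_{1/(1-t)}\}=\ln\psi_\mu(v).
$$

*Step 3: the two hypotheses.* Let $j=\lfloor p/d\rfloor$, $\tilde p=dj$ and $M=e^{\mu\tilde p}$. Let $\Delta$ be the permutation-invariant vector on $\{0,1\}^{\tilde p}$ with
$$
\sum_z\Delta(z)\prod_i\zeta_{z_i}=F(\zeta_0,\zeta_1)^j.
$$
Then $\Delta(0)=1$, and $\|\Delta\|_1$ is the sum of the moduli of the coefficients of $F^j$. Cauchy's estimates on the bidisc of radius $e^{-\mu}$ give $\|\Delta\|_1\le(\tilde p+1)\vartheta^jM\le M$ for large $n$.

In the algebra, $P\Delta=F(\eta_0,\eta_1)^j$. Fix $\vartheta_1\in(\vartheta,1)$. Step 2 and (5) give $\|P\Delta\|_{(\tilde p)}<\vartheta_1^j$ for large $j$. Since $\ln n=\nu\tilde p+o(j)$, for large $n$ there is $w\in B(M)$ with
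$$
I(\Delta,w)\le\vartheta_1^{2j}Me^{-\nu\tilde p}\le M/n.
$$

Replace $\Delta$ by its real part, and divide it by an entry of largest modulus. That modulus is at least one, so both bounds persist. Move this entry to the origin by flipping coordinates in $\Delta$ and $w$. By A3, the substitution $y_i\mapsto1-y_i$ shows that $I$ is unchanged. Lemma 3 now gives
$$
\mathcal R_{n,p}\ge\mathcal R_{n,\tilde p}\ge ce^{-2\mu p/r}.
$$
Letting $\mu\downarrow\mu^*(\nu)$ completes the proof. ∎

### A.8 Proof of Corollary 1

The cases $\kappa=0$ and $\kappa=\infty$ follow from Theorems 3 and 4. For $0<\kappa<\infty$, the exponent exists by Theorem 5. Theorem 3, applied to $\min\{p,\lfloor\log_4n\rfloor\}$ variables, gives $q_\kappa>q$ because $V>1$. Inequality (4), with a fixed $s'\ge r'$ such that $2\kappa\sigma^{s'}<1$, gives $q_\kappa<2q$. ∎

## References

De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

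Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 633–667.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113, 182–201.

Dvir, Z., Rao, A., Wigderson, A., and Yehudayoff, A. (2012). Restriction access. *Innovations in Theoretical Computer Science*, 19–33.

Finski, S. (2022). Submultiplicative norms and filtrations on section rings. arXiv:2210.03039.

Flammia, S. T. and O'Donnell, R. (2021). Pauli error estimation via population recovery. arXiv:2105.02885.

Li, Q. and Racine, J. (2003). Nonparametric estimation of distributions with categorical and continuous data. *Journal of Multivariate Analysis*, 86, 266–292.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

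Nagler, T. (2018a). A generic approach to nonparametric function estimation with mixed data. *Statistics & Probability Letters*, 137, 326–330. arXiv:1704.07457.

Nagler, T. (2018b). Asymptotic analysis of the jittering kernel density estimator. *Mathematical Methods of Statistics*, 27, 32–46. arXiv:1705.05431.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
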